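# The Limits of Risk-Sensitive Coverage: Lower Bounds for Routing Without Revisits, Given an Orienteering Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Suppose a team of robots must search a graph whose edges may destroy them. Each robot follows a path that repeats no node and that it survives with probability at least $p_s$. Jorgensen, Chen, Milam and Pavone plan such teams greedily with a $\lambda$-approximate orienteering oracle. They prove a bi-criteria ratio of $\frac{\lambda}{p_s}(1+\log(\lambda\Delta/p_s))$, where $\Delta$ is the first greedy gain divided by the last. We show that, for all fixed rational $\lambda\ge1$ and $p_s\in(0,1)$, no polynomial-time algorithm with such an oracle can lower the coefficient $\lambda/p_s$ of $\log\Delta$ on directed graphs, or lower it by one on undirected graphs, unless P = NP.

When every site must be reached with probability $p_v$, let $m=\lceil\log(1-p_v)/\log(1-p_s)\rceil$. For fixed $p_v$, it is NP-hard to tell whether one robot suffices or at least $\lceil\lambda m\rceil$ are needed, even on undirected graphs and with the oracle. We complement this with an algorithm of ratio $\lambda(\sqrt m+\sqrt{\log V})^2$ on $V$ nodes. That ratio is asymptotically optimal when $\log V\ll m\le\exp((\log V)^{1-\tau})$ for a fixed $\tau>0$, unless NP has quasi-polynomial algorithms.

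## I. Introduction

An operator must search a storm-hit region, reaching each site with probability 0.999. She has been handed a route that passes through every site and that a robot survives with probability at least 1/2, the lowest she will accept. Ten robots sent along this route will do the job. Another route might postpone all of the danger until after the last site, and then one robot would do. We show that it is NP-hard to tell whether one robot is enough or all ten are needed.

Her task is an instance of the Risk-Sensitive Coverage (RSC) problem of Jorgensen, Chen, Milam and Pavone [1]. Their algorithm adds one route at a time, using an oracle that solves the orienteering problem within a factor $\lambda$. With $\alpha=p_s/\lambda$, Theorem 2 of [1] says that the first $L$ routes satisfy

$$L\le\frac1\alpha\left(1+\log\frac{\Delta_L}{\alpha}\right)|X_L^*|. \tag{1}$$

Here $X_L^*$ is a smallest team with at least the same coverage, and $\Delta_L$ is the gain of the first route divided by that of the $L$th. Three losses are multiplied in (1). The oracle costs $\lambda$, replacing visit probabilities by route-independent estimates costs $1/p_s$, and greedy covering costs the logarithm. We ask whether another algorithm with the same oracle could avoid paying their product.

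*Related work:* The bound (1) extends Wolsey's analysis of submodular set cover [3]. For the companion Team Surviving Orienteers (TSO) problem, which maximizes the expected number of sites reached by a team of given size, the same method achieves $1-e^{-\alpha}$ of the optimum [2]. We know of no earlier lower bound for either problem that captures the dependence on $p_s$ or $\lambda$.

The closest lower bounds are those for longest paths [7], [8] and for maximum coverage [9]. Longest-path hardness shows that a good oracle may be unavailable, which leaves open what can be done once one is supplied. Hardness of maximum coverage concerns explicitly listed sets, with no risk and no oracle error. Constant-factor orienteering algorithms [4], [5] and algorithms for covering by bounded-length routes [6] allow walks, or equivalently work in a metric. We keep the definition of [1], in which a path repeats no node, and all of our lower bounds use that restriction.

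We borrow several tools. Substituting a graph into itself to enlarge a longest-path gap is due to Karger, Motwani and Ramkumar [7]. Our basic graph combines the textbook zigzag reduction for Hamiltonian paths [13] with the expander method of Papadimitriou and Yannakakis [12]. The directed construction uses a version of the switch of Fortune, Hopcroft and Wyllie [14]. The algorithm is a multiplicative-weights covering method in the style of Young [15].

*Statement of contributions.* First, we construct undirected instances that come with an efficient $\lambda$-oracle. On them it is NP-hard to tell whether one robot reaches every site with certainty, or every team of $L$ robots misses an expected fraction $(1-\alpha)^L-\epsilon$ or more of the sites. The main step is a longest-path gap whose threshold is attained by an explicit list of paths, for all rewards at once. Second, we extend the construction to directed instances with large optimal teams. Unless P = NP, these results give the following limits for polynomial-time algorithms with the oracle.

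| Guarantee | Achieved in [1], [2] | Cannot be improved beyond |
|---|---|---|
| One greedy step, undirected | $\alpha$ | $\alpha$ |
| Coefficient of $\log\Delta_L$, directed | $1/\alpha$ | $1/\alpha$ |
| Coefficient of $\log\Delta_L$, undirected | $1/\alpha$ | $1/\log\frac1{1-\alpha}$, which exceeds $\frac1\alpha-1$ |
| TSO, directed, zero priorities allowed | $1-e^{-\alpha}$ | $1-e^{-\alpha}$ |

Third, we study full coverage. Assuming that NP has no quasi-polynomial algorithms, we show that the best ratio is asymptotically $\lambda m$ when $\log V\ll m\le\exp((\log V)^{1-\tau})$. It is attained by an algorithm that never looks at where along a route the risk lies.

*Organization.* Section II collects the results we cite. Section III defines the problem and gives the example behind the factor $1/p_s$. Section IV proves the lower bounds, Section V treats full coverage, and Section VI lists what remains open.

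## II. Background

Throughout, $\varphi$ is a 3-CNF formula of size $n$, and logarithms are natural. We write $\mathrm{val}(\Phi)$ for the largest fraction of the clauses of $\Phi$ that one assignment satisfies.

### A. Two hardness results

**Fact 1 (Håstad [11]):** Fix $k\ge3$ and $\eta>0$. In polynomial time one can map $\varphi$ to a CNF formula $\Phi$ with exactly $k$ distinct variables per clause, such that $\mathrm{val}(\Phi)=1$ if $\varphi$ is satisfiable and $\mathrm{val}(\Phi)\le1-2^{-k}+\eta$ otherwise.

**Fact 2 (Feige [9]; see [10, Section 2]):** Fix $\epsilon\in(0,1)$ and $t_0$. In polynomial time one can map $\varphi$ to an integer $t\ge t_0$ and a family $\mathcal S$ of equal-size subsets of a set $U$ with the following properties. If $\varphi$ is satisfiable, then $t$ of the sets partition $U$. Otherwise any $\ell$ of the sets leave at least a fraction $(1-1/t)^\ell-\epsilon$ of $U$ uncovered.

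The statement in [10] is for $\ell\le c_0t$, with $c_0$ any constant. For $c_0=\log(1/\epsilon)$ the bound is vacuous beyond that range. Instances with $t<t_0$ can be decided by exhaustive search and replaced by fixed instances.

### B. Two explicit constructions

There is an absolute constant $D$ such that, on any number of nodes, one can construct in polynomial time a graph of maximum degree at most $D$ in which every set $S$ of at most half the nodes has at least $|S|/D$ outgoing edges [17]. We call it an *expander*.

One can also list $r^{O(k)}$ assignments to $r$ Boolean variables, in time $r^{O(k)}$, so that any $k$ of the variables are uniform and independent under a random member of the list [16].

### C. Modules

In a graph with two distinct *terminals* $a$ and $b$, a *traversal* is a simple path from $a$ to $b$. A *module* is an undirected graph with terminals and a nonempty set of *marked* edges. A traversal is *perfect* if it contains every node and every marked edge. An *$s$-cover* is a list of traversals such that each node and each marked edge lies on at least a fraction $s$ of them.

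To *replace* an edge $uv$ by a graph with terminals $a',b'$, delete $uv$ and attach a fresh copy of that graph by the edges $ua'$ and $b'v$. The copy is attached by only two edges, so a traversal of the result either avoids it or crosses it once, along a traversal of the copy. It therefore induces a traversal of the original graph.

For a module $A$, let $A^0$ be a single marked edge. Obtain $A^h$ by replacing each marked edge of $A^{h-1}$ by $A$, and take the marked edges of the new copies as the marked edges of $A^h$. If $A$ has a perfect traversal, so does $A^h$. An $s$-cover of $A$ gives an $s^h$-cover of $A^h$: take all $h$-tuples of listed traversals, and use the $i$th member in every copy created in round $i$.

## III. Problem Statement

### A. The RSC problem with an oracle

An instance consists of a graph on $V$ nodes, edge survival probabilities $\omega(e)\in(0,1]$, a start $v_s$, a destination $v_t$, a survival threshold $p_s\in(0,1)$ and visit thresholds $p_v(j)\in[0,1)$. All numbers are rational. The *sites* are the nodes with $p_v(j)>0$, and they form a nonempty set $J$ not containing $v_s$.

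A *route* is a simple path from $v_s$ to $v_t$ whose edge weights have product at least $p_s$. Let $z_j(\rho)$ be the probability that a robot on route $\rho$ reaches $j$. This is the product of the weights before $j$, or zero if $j\notin\rho$. In particular $z_j(\rho)\ge p_s$ for $j\in\rho$.

A *team* $X$ is a multiset of routes. Robots fail independently, so the team misses $j$ with probability $\mu_j(X)=\prod_{\rho\in X}(1-z_j(\rho))$. The team is *feasible* if $1-\mu_j(X)\ge p_v(j)$ for every site, and the RSC problem asks for a smallest feasible team. Define

$$\mu(X)=\frac1{|J|}\sum_{j\in J}\mu_j(X),\qquad g(X)=\sum_{j\in J}\min\{1-\mu_j(X),p_v(j)\},$$

$$m=\left\lceil\frac{\log(1-\max_jp_v(j))}{\log(1-p_s)}\right\rceil .$$

Thus $\mu$ is the expected fraction of sites missed, $g$ is the coverage function of [1], and any $m$ routes through a site meet its threshold.

A *$\lambda$-oracle* takes nonnegative rewards on the sites and returns a route whose total reward is at least $1/\lambda$ of the best. An algorithm *with a $\lambda$-oracle* may call it at unit cost and must meet its guarantee for every such oracle. Our reductions supply their own implementation of the oracle, valid whether or not $\varphi$ is satisfiable. They can therefore run any such algorithm.

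We write $\hat X_L$ for the first $L$ routes of the greedy algorithm of [1]. By Lemma 1 of [1], each step increases $g$ by at least $\alpha$ times the largest possible increase.

### B. Example

Let $F$ be a graph, directed or not, with terminals $a,b$, whose edges are labelled *plain* or *spare*. Fix $q\in(p_s,1)$. Form $\mathcal G(F,q)$ by adding nodes $v_s,v_t,o$ and six edges, oriented as written if $F$ is directed:

- $(v_s,o)$, $(o,a)$, $(b,o)$ and $(o,v_t)$, of weight $1$;
- $(v_s,a)$, of weight $q$;
- $(b,v_t)$, of weight $p_s$.

Plain edges get weight $1$, and spare edges get weight $1-(q-p_s)/V$. The node $o$ is a gate that offers safe passage once, either into $F$ or out of it.

**Lemma 1 (Gate):** The graph $\mathcal G(F,q)$ has the following properties.

(a) For every traversal $P$ of $F$, the path $v_s,P,o,v_t$ is a route.

(b) If $P$ has no spare edge, then $v_s,o,P,v_t$ is a route, and it reaches each of its nodes before $v_t$ with probability one.

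(c) Every route either uses no spare edge or is *exposed*, meaning that $z_j\le q$ for all $j\ne v_s$.

(d) A route containing a node of $F$ other than $a,b$ meets $F$ in a traversal.

*Proof:* The path in (a) has survival probability at least $q(1-(q-p_s))\ge p_s$. Part (b) is immediate. For (c), a route starting with $(v_s,a)$ is exposed. Any other route starts with $(v_s,o)$, so it is $v_s,o,v_t$ or it ends with $(b,v_t)$. In the latter case all of its other edges must have weight one. Part (d) holds because only $a$ and $b$ have neighbors outside $F$. ∎

If the spare edges make $F$ complete, then (a) gives a route through every node, and orienteering is trivial. To reach any site with probability above $q$, however, a robot must do without spare edges.

## IV. Lower Bounds

We first build a module in which an explicit list covers a fraction $1-\delta$ of everything, and doing noticeably better is hard (Sections IV-A and IV-B). Powers of this module give the factor $\lambda$ and prevent robots from coordinating (Section IV-C). The gate then contributes $p_s$ (Section IV-D). Section IV-E gives the directed extension, and Section IV-F returns to (1).

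### A. Encoding assignments by traversals

**Lemma 2 (Guards and prizes):** Let $\Phi$ have $M$ clauses, each on $k$ distinct variables. In time polynomial in the size of $\Phi$ one can construct an undirected graph $B$ with terminals, a set of $\Gamma$ *guard* edges, and a separate *prize* edge for each clause, such that:

(a) Each assignment yields a traversal containing all nodes, guards and prizes, except the prize edges of falsified clauses and their endpoints.

(b) A traversal that misses $x$ guards contains at most a fraction $\mathrm{val}(\Phi)+c_kx/\Gamma$ of the prizes, where $c_k$ depends only on $k$.

*Proof:* Replace each occurrence of a variable by a new variable, called a *clone*. Place an expander on the clones of each original variable. For each expander edge $yy'$, add the *link* clauses $(y\vee\neg y')$ and $(\neg y\vee y')$. There are $kM$ clones, and each lies in one original clause and at most $2D$ link clauses.

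Let $T=4(2D+1)+2$. For each clone, build a ladder on nodes $u_0,\dots,u_T,w_0,\dots,w_T$, with rungs $u_iw_i$ and rails $u_iu_{i+1}$ and $w_iw_{i+1}$. Put the ladders in series using junction nodes $r_0,\dots,r_{kM}$. In the $i$th ladder, join $u_0,w_0$ to $r_{i-1}$ and join $u_T,w_T$ to $r_i$. The terminals are $r_0$ and $r_{kM}$.

For each clause $C$, original or link, add an edge $s_Cs'_C$ on two new nodes. Suppose the $\ell$th occurrence of a clone is in $C$. Set $i=4\ell$ if that occurrence is positive and $i=4\ell+1$ if it is negated. Add the edges $u_is_C$ and $s'_Cu_{i+1}$ in the clone's ladder. This spacing leaves $u_{i-1}$ with degree three.

The guards are the rungs and the edges $s_Cs'_C$ of link clauses, so $\Gamma\le kM(T+1+D)$. The prizes are the edges $s_Cs'_C$ of original clauses.

For (a), give each clone the value of its variable and zigzag through all of its rungs. For a true clone, use $u_iu_{i+1}$ for even $i$ and $w_iw_{i+1}$ for odd $i$. For a false clone, do the opposite. The rail $u_iu_{i+1}$ of an occurrence is then used exactly when its literal is true. For each satisfied clause, choose one true literal and replace its rail by the detour $u_i,s_C,s'_C,u_{i+1}$. All link clauses are satisfied, which proves (a).

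For (b), let $P$ be a traversal missing $x$ guards. Call a ladder *intact* if $P$ contains all of its rungs. In an intact ladder, $P$ uses exactly one rail at each $w_i$ with $0<i<T$. Hence it uses $w_iw_{i+1}$ either for precisely the odd $i$ or for precisely the even $i$. Set the clone to true in the first case and false in the second. Set the other clones, of which there are at most $x$, arbitrarily.

We claim that in an intact ladder $P$ cannot use the edge $u_is_C$ of a false literal. For a false literal, $P$ contains $w_iw_{i+1}$, and so it also contains $w_{i-2}w_{i-1}$. Since $P$ has no cycle, it omits $u_{i-2}u_{i-1}$. The node $u_{i-1}$ has degree three, so $P$ contains $u_{i-1}u_i$. Together with the rung, this accounts for both edges of $P$ at $u_i$, proving the claim.

If $P$ contains $s_Cs'_C$, its other edge at $s_C$ belongs to a literal of $C$. So $C$ is satisfied or contains a clone whose ladder is not intact. It follows that at most $x+2Dx$ link clauses are false.

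Now give each original variable the majority value of its clones. By expansion, at most $D(2D+1)x$ clones disagree with their majority. Each clone lies in just one original clause, so $P$ contains at most

$$\mathrm{val}(\Phi)M+D(2D+1)x+x$$

prizes. Dividing by $M$ and using the bound on $\Gamma$ gives (b). ∎

### B. A gap matched by an explicit cover

In $B$, skipping guards may gain prizes. We remove that incentive by hiding further copies of $B$ behind the guards.

**Lemma 3 (Tight module):** Fix $k\ge3$, and put $\delta=2^{-k}$ and $\beta=1-\delta+\delta^2$. From $\varphi$ one can construct in polynomial time a module $A$ and a $(1-\delta)$-cover of it. If $\varphi$ is satisfiable, $A$ has a perfect traversal. Otherwise every traversal contains at most a fraction $\beta$ of the marked edges.

*Proof:* Apply Fact 1 with $\eta=\delta^2/2$, build $B$ from Lemma 2, and let $d=\lceil2c_k/\delta^2\rceil$. Start with one copy of $B$, at level 1. For $i=1,\dots,d-1$, replace every guard of every level-$i$ copy by a copy of $B$, at level $i+1$. Subdivide each prize at level $i$ into a path of $\Gamma^{d-i}$ edges, and mark those edges.

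Level $i$ has $\Gamma^{i-1}$ copies, so every level has $M\Gamma^{d-1}$ marked edges. The resulting module $A$ has polynomial size because $d$ is constant.

Given an assignment, use its traversal from Lemma 2(a) in every copy. This misses only the subdivided prizes of falsified clauses and their endpoints. A satisfying assignment therefore gives a perfect traversal. A $k$-wise independent list falsifies each clause with frequency $\delta$, so it gives a $(1-\delta)$-cover.

Now take any traversal of $A$. Let $\phi_i$ be the fraction of level-$i$ copies that it enters, and let $\phi_{d+1}$ be the fraction of level-$d$ guards that it uses. In the entered copies of level $i$, the induced traversals miss $(\phi_i-\phi_{i+1})\Gamma^i$ guards in total. Summing Lemma 2(b) over these copies bounds the fraction of level-$i$ marked edges used by

$$\mathrm{val}(\Phi)\,\phi_i+c_k(\phi_i-\phi_{i+1}).$$

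When we average over the $d$ levels, the second term telescopes. The average is at most $\mathrm{val}(\Phi)+c_k/d$, which is at most $\beta$ if $\varphi$ is unsatisfiable. ∎

### C. Teams cannot coordinate

The next lemma says that, for small $\delta$, traversals of $A^h$ cover hardly better than if each chose its marked edges independently at random. We use the convention $0^0=1$.

**Lemma 4 (Forced overlap):** Suppose $\varphi$ is unsatisfiable. Take any $L$ traversals of $A^h$, and let $N$ count those containing a uniformly random marked edge. Then $\mathbb E[N]\le\beta^hL$, and for every $\theta\in[0,1]$,

$$\mathbb E\left[(1-\theta)^N\right]\ge(1-\theta\beta^h)^L-hL^2\delta^2 .$$

*Proof:* For $h=0$ we have $N=L$. For $h\ge1$, condition on the copy of $A$ that contains the random edge. It replaces a uniformly random marked edge of $A^{h-1}$, which is used by some number $r\le L$ of the induced traversals. Then $N\le r$, and Lemma 3 gives $\mathbb E[N\mid\text{copy}]\le\beta r$. The first claim follows by induction.

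Suppose $r\ge1$. Since $N$ is an integer,

$$(1-\theta)^N-(1-\theta)^r=\sum_{i=N}^{r-1}\theta(1-\theta)^i\ge(r-N)\,\theta(1-\theta)^{r-1}.$$

Consequently,

$$\mathbb E\left[(1-\theta)^N\mid\text{copy}\right]\ge(1-\theta)^r+r(1-\beta)\theta(1-\theta)^{r-1}\ge(1-\beta\theta)^r-L^2\delta^2 .$$

The last step is Taylor's theorem for $s\mapsto s^r$ at $s=1-\theta$. The increment is $(1-\beta)\theta\le\delta$, and the second derivative is at most $L^2$ on $[0,1]$. The resulting bound also holds for $r=0$. Average over the copy, and apply the induction hypothesis with $\beta\theta$ in place of $\theta$. ∎

We now assemble the graph that goes behind the gate.

**Lemma 5 (Hard graph):** Fix a rational $\lambda\ge1$ and $\kappa>0$. Given $\varphi$ and $\gamma\in(0,1/2]$, one can construct in time $n^{O(\log(1/\gamma))}$ an undirected graph $F$ with terminals, plain and spare edges, a set of *bulk* nodes and a list of traversals, such that:

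(a) Every node lies on at least a fraction $1/\lambda$ of the list. There are at least $(1-\gamma)(|F|+1)$ bulk nodes, where $|F|$ is the number of nodes.

(b) If $\varphi$ is satisfiable, some traversal without spare edges contains every node.

(c) If $\varphi$ is unsatisfiable, each traversal without spare edges contains at most a fraction $\gamma$ of the bulk nodes. Moreover, given any $L$ traversals, let $N_j$ count those containing a uniformly random bulk node $j$. For every $\theta\in[0,1]$,

$$\mathbb E[N_j]\le\left(\tfrac1\lambda+\kappa\right)L,\qquad\mathbb E\left[(1-\theta)^{N_j}\right]\ge\left(1-\tfrac\theta\lambda\right)^L-2\kappa L^2 .$$

*Proof:* Choose $k$ with $\delta(1+\log\lambda)\le\kappa$, and take $A$ from Lemma 3. Let $h\ge0$ be the largest integer with $(1-\delta)^h\ge1/\lambda$. Then $h\delta\le\log\lambda$, so $h\delta^2\le\kappa$ and

$$\beta^h\le(1-\delta)^h+h\delta^2\le\tfrac1\lambda+\delta+\delta\log\lambda\le\tfrac1\lambda+\kappa. \tag{2}$$

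Choose $h'=O(\log(1/\gamma))$ with $\beta^{h'}\le\gamma$. Replace each marked edge of $A^h$ by a copy of $A^{h'}$, called a *block*. If the graph now has $V_0$ nodes, subdivide every marked edge of every block with $\lceil(V_0+1)/\gamma\rceil$ new nodes. These are the bulk nodes, and there are as many as (a) requires.

All edges so far are plain. Finally, make each block, including its bulk nodes, a complete graph by adding spare edges.

For the list, take the $(1-\delta)^h$-cover of $A^h$. Inside each block entered, pass through all nodes, using spare edges as needed. This proves (a). Perfect traversals of $A^h$ and $A^{h'}$ give (b).

The first claim of (c) follows from Lemma 4 with $L=1$, applied in each block. For the others, $N_j$ is at most the number of traversals entering the block of $j$. That block corresponds to a uniformly random marked edge of $A^h$. Apply Lemma 4 and (2), noting that $s\mapsto s^L$ is $L$-Lipschitz on $[0,1]$. ∎

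### D. Undirected graphs

**Theorem 1 (Undirected lower bound):** Fix rationals $\lambda\ge1$ and $p_s,p_v,\epsilon\in(0,1)$. From $\varphi$ one can construct in polynomial time an undirected RSC instance, together with a polynomial-time $\lambda$-oracle for it. Its sites are all nodes other than $v_s,v_t$, each with threshold $p_v$, and it has the following properties.

(i) If $\varphi$ is satisfiable, one route reaches every site with probability one.

(ii) Otherwise every team $X$ has $\mu(X)\ge(1-\alpha)^{|X|}-\epsilon$, and every feasible team has at least $\lceil\lambda m\rceil$ robots.

*Proof:* Use $\mathcal G(F,q)$, with $F$ from Lemma 5. The constants $\kappa$, $\gamma$ and $q-p_s$ will be taken sufficiently small.

Lemma 1(a) turns the listed traversals into routes, and every node lies on at least a fraction $1/\lambda$ of these routes. For any nonnegative rewards, the best listed route thus collects at least $1/\lambda$ of the total. Returning it is a $\lambda$-oracle. Part (i) follows from Lemmas 1(b) and 5(b).

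Suppose $\varphi$ is unsatisfiable, and let $|X|=L$. Let $N_j$ count the routes of $X$ through $j$. By Lemmas 1(c,d) and 5(c), all but a fraction $\gamma L$ of the bulk nodes lie on no route of $X$ other than exposed ones. Such a node has $\mu_j(X)\ge(1-q)^{N_j}$. Lemma 5(c) with $\theta=q$ gives, for a uniformly random bulk node,

$$\mathbb E[\mu_j(X)]\ge(1-\alpha)^L-(q-p_s)L-2\kappa L^2-\gamma L .$$

Choose $L_0$ with $(1-\alpha)^{L_0}\le\epsilon/2$. Take $\kappa$, $\gamma$ and $q-p_s$ to be at most $\epsilon/(8L_0^2)$. Then

$$\mathbb E[\mu_j(X)]\ge(1-\alpha)^L-\epsilon/2 \tag{3}$$

for $L\le L_0$. For $L>L_0$ the right side is negative, so (3) holds for all $L$. Passing from bulk nodes to all sites loses at most $\gamma$, which proves the bound on $\mu$.

By the definition of $m$, we have $(1-p_s)^{m-1}>1-p_v$. Take $q$ close enough to $p_s$ that $(1-q)^{m-1}>1-p_v$ as well. If $X$ is feasible, a site lying only on exposed routes must then have $N_j\ge m$. Lemma 5(c) yields

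$$m(1-\gamma L)\le\mathbb E[N_j]\le\left(\tfrac1\lambda+\kappa\right)L .$$

For $L\le\lambda m$ this implies

$$L\ge\lambda m\,(1-\lambda m\gamma-\lambda\kappa), \tag{4}$$

and (4) is trivial for larger $L$. For small enough $\gamma$ and $\kappa$, its right side exceeds $\lceil\lambda m\rceil-1$. ∎

When $\lambda=1$ we have $h=0$, and the list is a single route through every node. Sending $m$ robots along it is feasible, and in case (ii) it is optimal. The values $p_s=1/2$ and $p_v=0.999$ give the scenario of Section I.

### E. Directed graphs

Suppose $t$ routes together contain all sites. Calling the oracle with rewards $\mu_j(X)$ and adding the returned route multiplies $\mu$ by at most $1-\alpha/t$. This is the greedy argument of [1], [2], and it gives $\mu\le(1-\alpha/t)^L$ after $L$ steps. Theorem 1 matches this curve for $t=1$. We now match it for large $t$.

**Theorem 2 (Directed lower bound):** Fix rationals $\lambda\ge1$ and $p_s,p_v,\epsilon\in(0,1)$, and an integer $t_0$. From $\varphi$ one can construct in polynomial time an integer $t\ge t_0$, a directed RSC instance with threshold $p_v$ at every site, and a polynomial-time $\lambda$-oracle for it, such that:

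(i) If $\varphi$ is satisfiable, some $t$ routes together reach every site with probability one, and no route contains more than a fraction $1/t$ of the sites.

(ii) Otherwise every team $X$ has $\mu(X)\ge(1-\alpha/t)^{|X|}-\epsilon$.

*Proof:* Apply Fact 2 to $\varphi$ with error $\epsilon/2$, and write $U=\{1,\dots,|U|\}$. Take $F$ and $q$ from the proof of Theorem 1. We build a directed graph $F'$ containing one copy $F_e$ of $F$ for each $e\in U$, with each edge usable in both directions. Let $a_e,b_e$ be the terminals of $F_e$. All further arcs are plain.

Call a pair $(S,e)$ with $e\in S\in\mathcal S$ a *ticket*. Create one *switch* for each unordered pair of tickets with different sets, and number the switches $1,\dots,R$. Add nodes $f_0,\dots,f_R$ and $f'_0,\dots,f'_R$. Switch $r$ has its own nodes $x_i,y_i,w_i$ for $i\in\{0,1\}$, and the arcs

$$f_{r-1}\to y_{1-i}\to w_i\to f_r,\qquad f'_r\to x_i\to y_i\to f'_{r-1},\qquad w_i\to x_i .$$

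The arc $w_i\to x_i$ is *lane* $i$. Give one lane to each of the switch's two tickets.

Add a directed path $\ell_0,\ell_1,\dots,\ell_{|U|}$ with $\ell_0=f_R$ and $\ell_{|U|}=f'_R$, and add the arcs $b_e\to\ell_e$. For each ticket $(S,e)$, add arcs that string all of its lanes into a directed path from $\ell_{e-1}$ to $a_e$. The terminals of $F'$ are $f_0$ and $f'_0$.

We claim that the copies $F_e$ entered by a traversal of $F'$ all have $e$ in a single set of $\mathcal S$. Consider a subpath from $f_{r-1}$ to $f'_{r-1}$, where $r\le R$. It starts with $f_{r-1},y_{1-i}$ for some $i$. Unless it ends at the next step, it continues to $w_i$, and it must finish with $x_i,y_i,f'_{r-1}$. The only successors of $w_i$ are $x_i$ and $f_r$. The only predecessors of $x_i$ are $w_i$ and $f'_r$. So the subpath either stays within the switch or has the form

$$f_{r-1},\,y_{1-i},\,w_i,\,f_r,\ \dots,\ f'_r,\,x_i,\,y_i,\,f'_{r-1}.$$

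By induction, a traversal that enters some $F_e$ has this form at every switch. Its middle part, from $f_R$ to $f'_R$, finds only one lane free in each switch, and it cannot revisit an $f$ node or a $y$ node. Once it starts along a ticket's path, it must therefore follow that path to its end. It cannot use two tickets with different sets, since they need both lanes of some switch. This proves the claim.

Conversely, for any $S\in\mathcal S$, each switch has at most one lane belonging to a ticket of $S$. Leaving those lanes free, we can join arbitrary traversals of the copies $F_e$, $e\in S$, into a traversal of $F'$.

The instance is $\mathcal G(F',q)$, and its sites are the bulk nodes of all copies. Given rewards, the oracle selects the set $S$ whose copies have the largest total reward. By the claim, this total bounds the reward of every route. The oracle joins the best listed traversal of each of those copies and applies Lemma 1(a). It collects at least $1/\lambda$ of that total.

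Part (i) follows from the partition in Fact 2, the equal set sizes, and Lemmas 1(b) and 5(b).

For (ii), let $|X|=L$. Assign to each route a set containing all $e$ whose copies it enters, and let $n_e$ count the assigned sets containing $e$. Every route is exposed or has no spare edge, so the derivation of (3) applies within each copy. Hence

$$\mu(X)\ge\frac1{|U|}\sum_{e\in U}(1-\alpha)^{n_e}-\frac\epsilon2 .$$

Keep each of the $L$ assigned sets independently with probability $\alpha$, and let $Y$ be the number kept. The average above is the expected fraction of $U$ that the kept sets leave uncovered. By Fact 2 it is at least

$$\mathbb E\left[(1-1/t)^Y\right]-\frac\epsilon2=(1-\alpha/t)^L-\frac\epsilon2 .\qquad∎$$

### F. Consequences for the approximation guarantees

**Corollary 1 (Limits of the greedy guarantees):** Fix rationals $\lambda\ge1$ and $p_s\in(0,1)$. Unless P = NP, no polynomial-time algorithm with a $\lambda$-oracle can do any of the following.

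(a) On undirected graphs, find a route $\rho$ with $g(\{\rho\})$ at least $\alpha'$ times the maximum, for a fixed $\alpha'>\alpha$.

(b) On directed graphs, achieve a fixed fraction greater than $1-e^{-\alpha}$ of the TSO optimum, with priority one on sites and zero elsewhere.

(c) Given $\hat X_L$, find a team $X$ with $g(X)\ge g(\hat X_L)$ and $|X|\le(c\log\Delta_L+c')|X_L^*|$. Here $c,c'\ge0$ are any constants with $c<1/\alpha$ for directed graphs, or with $c<1/\log\frac1{1-\alpha}$ for undirected graphs.

*Proof:* For (a), the maximum in Theorem 1 is $p_v|J|$ in case (i) and at most $(\alpha+\epsilon)|J|$ in case (ii). Take $p_v$ near one and $\epsilon$ small.

For (b), use Theorem 2 with a team of $t$ robots. The optimum is $|J|$ in case (i) and at most $(1-(1-\alpha/t)^t+\epsilon)|J|$ in case (ii). Take $t_0$ large and $\epsilon$ small.

For (c), let $\sigma_t=t\log\frac1{1-\alpha/t}$, which decreases to $\alpha$. For undirected graphs, use Theorem 1 and put $t=t_0=1$. For directed graphs, use Theorem 2 with $t_0$ large. In either case we have $c\,\sigma_{t_0}<1$. Take $p_v=1-\epsilon$, with $\epsilon<1/3$ so small that

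$$c\log\frac1{\alpha\epsilon}+c'<\frac1{\sigma_{t_0}}\log\frac1{3\epsilon}. \tag{5}$$

Define the unmet fraction $Q(X)=1-g(X)/(p_v|J|)$, and note that $\mu(X)\le Q(X)+\epsilon$. Run the greedy algorithm up to the first $L$ with $Q(\hat X_L)\le\epsilon$.

Suppose $\varphi$ is satisfiable. One of the $t$ routes in case (i) removes at least a fraction $1/t$ of the unmet coverage. Each greedy step therefore reduces $Q$ by at least $\alpha Q/t$, and $L=O(t)$. The last step reduces $Q$ by at least $\alpha\epsilon/t$, and the first by at most $1/t$. Thus $\Delta_L\le1/(\alpha\epsilon)$. Also $|X_L^*|\le t$. The supposed algorithm returns a team with $\mu(X)\le2\epsilon$ and with $|X|/t$ at most the left side of (5).

If $\varphi$ is unsatisfiable, then $\mu(X)\le2\epsilon$ forces $(1-\alpha/t)^{|X|}\le3\epsilon$. So $|X|/t$ is at least the right side of (5). Running the procedure with a polynomial time limit and checking its output therefore decides $\varphi$. ∎

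For example, take $\lambda=2$ and $p_s=0.8$. The coefficient in (1) is then $2.5$. It is optimal on directed graphs, and it cannot be lowered to $1.95$ on undirected graphs.

## V. The Threshold for Full Coverage

Corollary 1(c) concerns the bi-criteria guarantee for all prefixes $\hat X_L$. For the final feasible team, the solution-dependent quantity $\Delta_L$ can be avoided.

### A. Algorithm

Choose a rational $u$ between $\sqrt{(\log V)/m}$ and twice that value. Start with an empty team, and let $N_j$ count the routes chosen so far that contain site $j$. While some site has $N_j<m$, call the oracle with rewards $(1+u)^{-N_j}$ and add the returned route.

**Theorem 3 (Replication bound):** On any feasible RSC instance, directed or not, this procedure returns a feasible team of size at most $\lambda(\sqrt m+\sqrt{\log V})^2K^*$, where $K^*$ is the optimum. For fixed $\lambda$, its running time is polynomial in the input size and $m$.

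*Proof:* At termination every site lies on at least $m$ routes, so the team is feasible. Let $\Psi=\sum_{j\in J}(1+u)^{-N_j}$, which is initially at most $V$. An optimal team's routes contain all sites, so the oracle collects at least $\Psi/(\lambda K^*)$. Each step therefore multiplies $\Psi$ by at most $1-\frac{u}{(1+u)\lambda K^*}$.

If a $K$th route is requested, then $\Psi\ge(1+u)^{-(m-1)}$ after $K-1$ steps. Hence

$$K-1\le\lambda K^*\,\frac{1+u}{u}\big(\log V+(m-1)\log(1+u)\big).$$

Using $(1+u)\log(1+u)\le u+u^2/2$ and $\lambda K^*\ge1$, we obtain

$$K\le\lambda K^*\left(m+\log V+\frac{mu}2+\frac{\log V}u\right).$$

Each of the last two terms is at most $\sqrt{m\log V}$, which gives the bound. The running time follows from $K^*\le mV$. ∎

### B. Matching lower bounds

**Theorem 4 (Threshold):** Fix rationals $\lambda\ge1$ and $p_s,\epsilon,\tau\in(0,1)$. Assume that NP is not contained in deterministic quasi-polynomial time. The following hold for polynomial-time algorithms with a $\lambda$-oracle, on undirected graphs with a common visit threshold $p_v$.

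(a) Let $m(V)\le\exp((\log V)^{1-\tau})$ be a positive integer computable in time polynomial in $V$. No algorithm has ratio $(1-\epsilon)\lambda m(V)$ when $p_v=1-(1-p_s)^{m(V)}$.

(b) If $\lambda>1$, then for each fixed $p_v\in(0,1)$ no algorithm has ratio $(\log V)^{1-\tau}$.

*Proof:* For (a), choose $V=\exp(\Theta((\log n)^{2/\tau}))$ and put $m=m(V)$. Repeat the construction of Theorem 1 with

$$\kappa=\frac{\epsilon}{4\lambda},\qquad\gamma=\frac{\epsilon}{4\lambda m},\qquad1-q=(1-p_s)\left(1-\frac{p_s}m\right).$$

Bernoulli's inequality gives $(1-q)^{m-1}>(1-p_s)^m$, as (4) requires. The graph $F$ has

$$n^{O(1+\log m)}\le\exp\!\big(O((\log n)^{2/\tau-1})\big)$$

nodes, which is fewer than $V-3$ for large $n$. Pad it to $V-3$ nodes by attaching a plain path at $a$ and making the far end the terminal. Every traversal contains the new nodes, and the bulk nodes are unchanged. So the oracle, case (i) and inequality (4) remain valid. The optimum is either $1$ or at least $(1-\epsilon/2)\lambda m$, and the supposed algorithm would decide $\varphi$ in quasi-polynomial time.

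For (b), let $L=\lceil(\log n)^{2/\tau}\rceil$. Take the least $k\ge3$ with $2^{-k}L\le1-1/\lambda$. We may assume that each clause of $\varphi$ has three distinct variables. Extend each clause by $k-3$ new variables in all sign patterns, which preserves satisfiability. Build $B$ from Lemma 2, and mark all guards and prizes.

A $k$-wise independent list gives a $(1-2^{-k})$-cover of $B$, and hence a $1/\lambda$-cover of $B^L$ of quasi-polynomial size. Subdivide each marked edge of $B^L$ once and give every edge weight one. Let the terminals be $v_s,v_t$, and let all other nodes be sites. The cover supplies a $\lambda$-oracle that runs in quasi-polynomial time.

If $\varphi$ is satisfiable, one robot suffices. Otherwise Lemma 2(b) with $x=0$ shows that every traversal of $B$ misses a marked edge. Given $L$ routes, induction on $i\le L$ then finds a marked edge of $B^i$ used by at most $L-i$ of their induced traversals. At $i=L$ this gives a site that none of them visits, so the optimum exceeds $L$. Finally, $\log V=O(L\log n)$, which implies $(\log V)^{1-\tau}\le L$ for large $n$. The supposed algorithm would again decide $\varphi$ in quasi-polynomial time. ∎

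When $m/\log V\to\infty$, the ratio in Theorem 3 is $(1+o(1))\lambda m$. Within its range, Theorem 4(a) matches this, including the leading constant. For fixed $m$ and $\lambda>1$, Theorem 4(b) shows that the exponent of $\log V$ cannot be lowered.

## VI. Conclusion

In the model of [1], the losses from the oracle, from risk and from covering multiply for every polynomial-time algorithm, unless P = NP. The coefficient $\lambda/p_s$ in the bi-criteria guarantee is optimal on directed graphs and within one of optimal on undirected graphs. For full coverage in the high-reliability range of Section V, and under the stronger assumption made there, covering every site $m$ times is asymptotically the best an efficient algorithm can guarantee.

Two questions remain. On undirected graphs we place the best coefficient only between $1/\log\frac1{1-\alpha}$ and $1/\alpha$, because the switches of Theorem 2 need directed edges. Our reductions also rely on a robot being unable to pass through the same node twice, so they give no lower bound for the version that allows revisits.
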